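# Accountable Federated Learning under Participation Constraints: The High-Accuracy Latency Price of Cheating, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blockchain-aided federated learning uses a ledger to trace dishonest clients and a scheduler to limit client participation. We determine how much the two aims conflict. We consider $U$ clients with smooth nonconvex losses and exact gradient oracles, in unrestricted dimension. They communicate over any fixed connected network with individual message budgets. An unknown coalition $B$, which knows all losses, may cheat. An idealized auditor must end training by certifying a model or accusing a client, and may accuse an honest client with probability at most $1/(10U)$. At high accuracy, the optimal latency is $(\Phi_{1/2}(\mathcal U)+\Phi_1(B))L\Delta/\varepsilon^2$, up to a factor polylogarithmic in the inverse of the smallest client weight. Both terms are explicit bottleneck parameters of the network. One reputation-based scheduler attains this latency for every $B$ without knowing it, although its computation is exponential in $U$. The lower bound uses a coalition in which every member is statistically indistinguishable from a framed honest client. On a complete graph with equal weights, $f$ cheaters raise the participation rate needed for full-speed training from about $1/\sqrt U$ to about $1/\sqrt U+f/U$.

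**Index Terms.** Federated learning, blockchain, accountability, client scheduling, reputation, minimax latency.

## I. Introduction

Federated learning (FL) trains a model on data that stay with the clients. Its usual form requires everyone to trust a server. Blockchain-aided decentralized FL (BDFL) replaces the server with a peer-to-peer network and keeps a signed history, from which deceptive training should be traceable.

Wireless clients cannot afford to be active all the time. Li et al. [1] therefore minimize the average delay of a BDFL round under connectivity, energy and participation constraints. Their analysis assumes honest reports, and their convergence bound contains terms that do not vanish as training continues. This leaves the motivating question open: how quickly can such a system finish training, or else identify a client that obstructs it?

Scheduling gives cheaters an opportunity. A sample of clients represents the population because a client's gradient does not depend on whether that client was sampled. A cheater can wait to see the schedule before deciding what its loss looks like. All its reports can still agree with one smooth function, so the history contains no contradiction.

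In this paper, we measure the delay that this freedom causes. Links are static, gradients are exact, and neither mining nor auditing time is charged. The contributions are as follows.

- We formulate accountable training under participation constraints and characterize its latency on every connected network, for every coalition. The bounds match within $O(\log^9(4/p_{\min}))$ when $L\Delta/\varepsilon^2\ge Cp_{\min}^{-8}$, where $p_{\min}$ is the smallest client weight.
- We give one protocol that attains the bound for all coalitions and never accuses an honest client. It learns a watch list and polls the listed clients more thoroughly. Maintaining the list takes computation exponential in $U$.
- We prove the lower bound against every auditor with false-accusation probability at most $1/(10U)$, including statistical auditors. The coalition may know the honest losses, and the dimension is large. Messages may have any size, and any dimension-independent number of local steps is allowed.
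- For equal weights and budgets, we evaluate the result on three topologies. When the budgets are the bottleneck, cheating starts to matter at about $\sqrt U$ cheaters on a complete graph or square grid, and at about $U^{3/4}$ on a star.

## II. Related Work

### A. Blockchain-Aided and Accountable Learning

The architecture of [1] builds on the integration of training and mining in [2]. Ledger-based reputation was proposed for client selection in [3]. Our scheduler gives that idea a minimax guarantee.

Byzantine-robust learning bounds the error on the honest objective under a heterogeneity assumption [4], also with sampled clients [5]. We study a different guarantee, which follows identifiable abort in secure computation [6]: the protocol finishes or names a culprit. Statistical detection of coalitions has been used for Byzantine agreement [7]. Our lower bound limits what such detection can achieve when a single client must be named.

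### B. Resource Scheduling and Optimization Complexity

For honest clients, optimal time complexities are known on networks with link delays [8] and with link bandwidths [9]. Those results assume smoothness only of the global loss and have no participation budgets.

For individually smooth finite sums, variance reduction uses $O(U+\sqrt U L\Delta/\varepsilon^2)$ gradients [10]. Peng, Tang and Jia [11] proved the matching lower bound. The honest part of our lower bound adapts their idea of spreading a hidden direction over many components, together with the gated chains of [12]. To our knowledge, the coalition term, the framing argument and the matching scheduler are new.

We also use moving cuts [13], ball-growing decompositions [14], exponential congestion prices [15], nested variance reduction [16], and multiplicative weights with occasional feedback [17].

## III. System Model and Problem Formulation

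Throughout, $c$, $C$ and the constants in $O(\cdot)$ are universal.

### A. Federated Learning

The clients form the set $\mathcal U=\{1,\dots,U\}$, with $U\ge2$. Client $i$ has a public weight $p_i>0$ and a loss $F_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. The weights sum to one, $p(S)=\sum_{i\in S}p_i$, and $F=\sum_ip_iF_i$. No similarity between the losses is assumed.

A client accesses its loss through oracle calls. A call at $x$ produces a *report* $(\hat f_i(x),\hat g_i(x))$, which for an honest client equals $(F_i(x),\nabla F_i(x))$. We write $\hat f=\sum_ip_i\hat f_i$ and $\hat g=\sum_ip_i\hat g_i$.

### B. Network and Computation Model

The clients are the vertices of a connected undirected graph. Time is slotted. A message sent over link $e$ at the end of slot $t$ arrives at the start of slot $t+\tau_e$, where $\tau_e$ is a positive integer. Past senders and receivers are public.

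Each slot has $Q$ substeps. In each substep a public beacon issues fresh random coins, and every client may make one oracle call and post one public bit. The protocol may choose any finite $Q$ that does not depend on $d$.

The *load* $\ell_i$ is the number of protocol messages that client $i$ sends or receives. Its participation budget is $\beta_i>0$ messages per slot on average. The *latency* of a run is the least $T$ such that the run ends by time $T$ and
$$\ell_i\le\beta_iT\qquad\text{for all }i.$$
Let $T_0$ be the delay diameter of the graph plus $1/\min_i\beta_i$.

### C. Ledger and Threat Model

An unknown coalition $B\subseteq\mathcal U$ may choose its reports and messages freely. It knows all losses and the entire past, but not future coins.

All reports and messages enter a signed log, which only the auditor reads. The auditor's only action is to end the run, either by accusing one client or by accepting a *certificate*. A certificate is a point $x$ such that all clients have reported at $x$ and at $0$, and
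$$\|\hat g(x)\|\le\varepsilon\qquad\text{or}\qquad\hat f(0)-\hat f(x)>\Delta.\tag{1}$$

With honest clients and $F(0)-\inf F\le\Delta$, a certificate is an $\varepsilon$-stationary point. If losses are known to be nonnegative with $F_i(0)\le\Delta$, the second alternative exposes a cheater. If the cheaters' reported gradients at $x$ have norm at most $G$, the first alternative gives
$$\Big\|\sum_{i\notin B}p_i\nabla F_i(x)\Big\|\le\varepsilon+p(B)G.$$
A certificate does not exclude poisoned data. A client that consistently uses another smooth loss looks honest to every auditor.

### D. Problem Formulation

For each $B$, let $T^*(B)$ be the value of the following problem.

**P1:** Find the infimum of $T$ over protocols that satisfy, in every dimension and for all losses:

- **C1:** Against every coalition and strategy, an honest client is accused with probability at most $1/(10U)$.
- **C2:** Against every strategy of $B$, the latency is at most $T$ with probability at least $2/3$.

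## IV. Proposed Solution to P1

We first define the network parameters. We then construct a sampling procedure that respects the budgets and combine it with a reputation rule.

For $y\in\mathbb R_+^U$, let $\operatorname{dist}_y$ be the shortest-path metric in which link $e=\{i,j\}$ has length $\tau_e+y_i+y_j$.

*Definition 1:* For $S\subseteq\mathcal U$ and $\alpha\in\{1/2,1\}$, let
$$\Phi_\alpha(S)=\max\ k^\alpha\cdot\min_a p(A_a)\cdot\min_{a\ne b}\operatorname{dist}_y(A_a,A_b).$$
The maximum is over $k\ge2$, disjoint nonempty groups $A_1,\dots,A_k\subseteq S$, and $y\ge0$ with $\sum_i\beta_iy_i\le k$. It is zero if $|S|\le1$. Put
$$\Psi(B)=\Phi_{1/2}(\mathcal U)+\Phi_1(B).$$

The two exponents reflect that $k$ independent sampling errors add like $\sqrt k$, while $k$ coordinated errors add like $k$. Each $\Phi_\alpha$ is monotone in $S$, and
$$\tfrac12p_{\min}T_0\le\Phi_{1/2}(\mathcal U)\le\Phi_1(\mathcal U)\le\min\{\sqrt U\,\Phi_{1/2}(\mathcal U),\,2UT_0\}.\tag{2}$$
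For the first inequality, use two singletons, with $y$ either zero or concentrated on a client of smallest budget. For the bound $2UT_0$, note that $y$ adds at most $2\sum_iy_i$ to a simple path.

Let $n=\lceil\log_2U\rceil+1$. The protocol runs in stages. Each stage has a guess $\Lambda\ge\Phi_{1/2}(\mathcal U)$ and uses accuracies $R_j=2^{-j}/(5n^3)$. Let $J$ be the least positive integer with $R_J\le p_{\min}$, and let $m=2^J\le2/p_{\min}$.

*Lemma 1:* Let $\sum_i\beta_iy_i\le1$, $0<R\le R_0$ and $r=\Lambda/R$.

(a) For each $k\ge2$, there is a partition $\mathcal P_k$ of $\mathcal U$ into clusters of $\operatorname{dist}_{ky}$-diameter at most $2nr$ with the following property. Whenever $\Phi_\alpha(S)\le\Lambda$,
$$\sum_{P\in\mathcal P_k}\min\{1,\ k^\alpha p(P\cap S)/R\}\le2kn.$$

(b) There is a *core* $\mathcal C(R,y)\subseteq\mathcal U$ of $\operatorname{dist}_y$-diameter at most $2nr$ whose complement has weight less than $R$.

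*Proof.* See Appendix A.

**Virtual queues.** Let $W=(2U+2J+4)/\min_i\beta_i$. Let $Z_i$ be the load of client $i$ in the current stage divided by $\beta_iW$, excluding the reviews defined below. Before each poll, set the prices
$$y_i=\frac{e^{Z_i}}{\beta_i\sum_je^{Z_j}}.$$
A *leader* holds the optimizer's state. It then hands that state, along a $\operatorname{dist}_y$-shortest path, to a new leader in $\mathcal C(R_0,y)$.

**Watch list.** The protocol keeps a positive weight on each hypothesis in
$$\mathcal H=\{B'\subseteq\mathcal U:\Phi_1(B')\le\Lambda\}.$$
Let $\mu$ be the normalized weights. The suspicion of client $i$ is $s_i=\mu\{B':i\in B'\}$, and the watch list is $S=\{i:s_i\ge1/2\}$.

By averaging, some hypothesis covers at least half of any given subset of $S$. Repeating this splits $S$ into sets $S_1,\dots,S_n$, possibly empty, each with $\Phi_1(S_l)\le\Lambda$. Put $S_0=\mathcal U\setminus S$.

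**Poll with accuracy $R$.** A poll draws coefficients $w_i\ge0$ from the beacon. The following process is simulated separately on $S_0$, with $\alpha=1/2$, and on each of $S_1,\dots,S_n$, with $\alpha=1$.

Each client starts with $w_i=1$ and is the only member of a token located at that client. The mass of a token is the sum of $p_iw_i$ over its members. For $k=2^{n-1},\dots,4,2$, put $\theta=R/k^\alpha$ and do the following.

1. The tokens in each cluster of $\mathcal P_k$ merge at the location of one of them, chosen with probability proportional to mass. They travel along $\operatorname{dist}_{ky}$-shortest paths.
2. Each token of mass $M<\theta$ independently survives with probability $M/\theta$. Its coefficients are multiplied by $\theta/M$ if it survives, and set to zero otherwise.

Finally, the tokens in $\mathcal C(R,y)$ travel to the leader along $\operatorname{dist}_y$-shortest paths. All other coefficients are set to zero.

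Within the union of all these paths, take a minimum-delay tree from the leader to the clients with $w_i>0$. The query points go down this tree and the weighted sum of replies comes up. Each tree link carries two messages of $O(d)$ numbers. If $R=R_J$, no token is discarded and all $w_i=1$. We call this an *exact poll*.

**Training and reputation.** Set
$$\eta=\frac{\varepsilon}{200JL},\qquad K=\max\Big\{10^4,\ U(U+1)m,\ \Big\lceil\frac{4\Delta}{m\eta\varepsilon}\Big\rceil\Big\},$$
$$q=U(U+1)m/K,\qquad\bar X=2J(U+1)mL\eta.$$
For $1\le t<m$, let $2^{j(t)}$ be the largest power of two dividing $t$. Write $t^-=t-2^{j(t)}$ and $\delta_{i,t}=\hat g_i(x_t)-\hat g_i(x_{t^-})$.

> **Algorithm 1.** Run one stage for each $\Lambda=2^s\Phi_{1/2}(\mathcal U)$, $s=0,1,\dots$ At the start of a stage, reset the queues, give every hypothesis weight one, and poll exactly at $x_0=0$. Then run $K$ epochs:
>
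> 1. Compute the watch list and set $g_0=\hat g(x_0)$.
> 2. For $t=1,\dots,m$, set $x_t=x_{t-1}-\eta g_{t-1}/\|g_{t-1}\|$, with $0/0=0$. If $t<m$, poll with accuracy $R_{j(t)}$ and set $g_t=g_{t^-}+\sum_ip_iw_i\delta_{i,t}$.
> 3. Draw $t^*$ uniformly from $\{0,\dots,m-1\}$. Poll exactly at $x_{t^*}$ and at $x_m$.
> 4. With probability $q$, hold a *review*. The epoch's leaders broadcast its iterates, and every client broadcasts its reports at all of them. Multiply the weight of each $B'$ by $1-X(B')/(2\bar X)$.
> 5. Set $x_0\leftarrow x_m$.

The score $X(B')$ measures the sampling error that blaming $B'$ does not explain. With the coefficients of poll $t$, define
$$\xi_t(B')=2^{j(t)}L\eta\sum_{i\in S}p_i|w_i-1|+\Big\|\sum_{i\notin S\cup B'}\frac{p_i(w_i-1)}{1-s_i}\,\delta_{i,t}\Big\|.$$
Then put $e_0(B')=0$, $e_t(B')=e_{t^-}(B')+\xi_t(B')$, and
$$X(B')=e_{t^*}(B')+\frac1m\sum_{t=0}^{m-1}e_t(B').$$

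Every client can compute the schedule from the beacon and the reviews. The auditor accepts any certificate. It accuses the first client that departs from the algorithm or whose reports fit no $L$-smooth function. The latter condition can be tested by pairwise inequalities [18].

## V. Convergence and Complexity Analysis

### A. Convergence Analysis

The *charge* of an operation is its duration plus $\sum_iy_i\ell_i'$, where $\ell_i'$ is the load it adds to client $i$.

*Lemma 2:* Conditional on the past, a poll with accuracy $R$ has expected charge $O(n^4\Lambda/R)$. It always satisfies $\sum_ip_iw_i\le U$. For any vectors of norm $\|v_i\|\le1$ fixed before its coins are drawn,
$$\mathbb E\Big\|\sum_{i\notin S}p_i(w_i-1)v_i\Big\|\le2nR,\qquad\mathbb E\sum_{i\in S}p_i|w_i-1|\le4n^3R.$$

*Proof.* See Appendix A.

**Theorem 1.** Algorithm 1 never accuses an honest client. For all losses, every coalition $B$ and every strategy, with probability at least $4/5$ its latency is at most
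$$C\log^9\!\Big(\frac4{p_{\min}}\Big)\,\Psi(B)\frac{L\Delta}{\varepsilon^2}+Cp_{\min}^{-7}T_0.$$

*Proof.* See Appendix B.

### B. Complexity Analysis

**Theorem 2.** Suppose $L\Delta/\varepsilon^2\ge C/p_{\min}$. For every protocol satisfying C1 and every $B$, there are a dimension, losses and a strategy of $B$ for which, with probability at least $4/5$, the latency exceeds
$$c\,\Psi(B)\frac{L\Delta}{\varepsilon^2}.$$

*Proof.* See Appendix C.

By (2), the additive term in Theorem 1 is dominated at high accuracy. This gives the main result.

**Corollary 1.** If $L\Delta/\varepsilon^2\ge Cp_{\min}^{-8}$, then on every connected network and for every $B$,
$$c\,\Psi(B)\frac{L\Delta}{\varepsilon^2}\le T^*(B)\le C\log^9\!\Big(\frac4{p_{\min}}\Big)\Psi(B)\frac{L\Delta}{\varepsilon^2}.$$

The proof of Theorem 2 uses C1 only against subsets of $B$. The bound therefore holds even if the protocol is told that all cheaters lie in $B$. On the other hand, a mechanism outside our model that bound every client to a fixed smooth loss would make Theorem 1 apply with $B=\emptyset$. Thus $\Phi_1(B)$ measures what proofs of correct training could save over a log of reports.

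## VI. Results for Representative Topologies

Let $p_i=1/U$, $\tau_e=1$, $\beta_i=\beta\le1$ and $|B|=f$. Up to universal constants, and wherever the cheaters are placed, $\Psi(B)$ is as follows.

| Topology | $\Psi(B)$ |
|---|---|
| Complete graph | $1+(\sqrt U+f)/(\beta U)$ |
| Square grid | $\sqrt U+(\sqrt U+f)/(\beta U)$ |
| Star | $(\sqrt U+f^2/U)/\beta$ |

*Lower bounds.* For $|S|\ge2$, take the singletons of $S$ as groups. The choice $y=\mathbf 1_S/\beta$ gives $\Phi_\alpha(S)\ge2|S|^\alpha/(\beta U)$ on every graph. On the star, putting all of $y$ on the hub gives $\Phi_\alpha(S)\ge|S|^{1+\alpha}/(\beta U)$. The terms without $\beta$ come from $y=0$ and two groups of constant weight, placed at opposite sides in the grid.

*Upper bounds.* Consider $k$ groups in $S$, each with at least $b$ clients, at mutual distance at least $h$. Then $bk\le|S|$.

- On the complete graph, two groups contain a client with $y_i\le2/(\beta b)$. Hence $h\le1+4/(\beta b)$.
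- On the star, $h\le2+2k/\beta$.
- On the grid, the open $h/2$-neighborhoods of the groups are disjoint, and all but at most one have at most $U/2$ vertices. A set of between $b$ and $U/2$ vertices has at least $\sqrt b$ boundary links [19]. Integrating over the radius counts each link's length at most twice, so $(k-1)\sqrt b\,h/2\le4U+8k/\beta$.

Substituting these bounds into $k^\alpha bh/U$ gives the table.

In particular, suppose a constant fraction of the clients cheat and $L\Delta/\varepsilon^2\ge CU$. On every graph, the latency is then $\Omega(L\Delta/(\beta\varepsilon^2))$. This is the time that the budgets need to let every client take part in every step of gradient descent.

## VII. Conclusion

We have characterized, up to logarithmic factors and at high accuracy, the latency of accountable training on a fixed network. A coalition can cancel the benefit of random sampling on its own members without exposing any of them. A reputation rule confines the damage to that amount.

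Several questions remain. These include an efficient reputation rule, a smaller additive term, fading links, and the cost of implementing the auditor. It is also open whether the term $\Phi_1(B)$ persists when the coalition has no knowledge of the honest losses.

## Appendix A: Proofs of Lemmas 1 and 2

### Proof of Lemma 1

Every metric on $\mathcal U$ has a partition into clusters of diameter at most $2(n-1)r$, colored with $n$ colors, such that clusters of equal color are more than $r$ apart [14].

To construct one color, work within the uncolored vertices. Pick a vertex, and take the least integer $s\ge0$ such that its ball of radius $(s+1)r$ is at most twice as large as its ball of radius $sr$. Then $s\le n-1$. Make the inner ball a cluster, remove the outer ball from consideration for this color, and repeat. Each color covers at least half of the uncolored vertices, so $n$ colors suffice.

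(a) Apply this to $\operatorname{dist}_{ky}$. Suppose one color contributed at least $2k$ to the sum. Its clusters could then be collected greedily into $k$ unions, each contributing an amount in $[1,2)$. Their intersections with $S$ would have weight at least $R/k^\alpha$ and mutual distance above $r$. This gives $\Phi_\alpha(S)>Rr=\Lambda$, a contradiction.

(b) Apply the decomposition to $\operatorname{dist}_y$. Since $\Phi_{1/2}(\mathcal U)\le\Lambda$, any two sets of weight at least $R$ are within distance $r$. Some color has weight at least $1/n\ge3R$. One of its clusters has weight at least $R$, since otherwise the color would split into two such sets more than $r$ apart. The closed $r$-neighborhood of that cluster is a core. ∎

### Proof of Lemma 2

Fix one of $S_0,\dots,S_n$. Both steps of a phase preserve the expected mass at each location. Let $M_P$ be the mass in cluster $P$ after merging. Jensen's inequality and Lemma 1(a) give
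$$\mathbb E\sum_{P}\min\{1,M_P/\theta\}\le2kn.\tag{3}$$
The left side is the expected number of survivors. So, in expectation, at most $4kn$ tokens enter phase $k$ and at most $4n$ remain at the end. The expected mass discarded outside the core is less than $R$.

*Error on $S_0$.* The sum $\sum_ip_iw_iv_i$ is a martingale over the phases. A token of mass $M<\theta$ adds variance at most $M^2(\theta/M-1)\le M\theta$. By (3), a phase adds at most $2kn\theta^2=2nR^2$. The expected error is therefore at most $\sqrt2\,nR+R\le2nR$.

*Error on $S_l$, $l\ge1$.* A token of mass $M<\theta$ changes its coefficients by at most $2M$ in expected $p$-weighted $\ell_1$ norm. By (3), a phase contributes at most $4kn\theta=4nR$. The $n-1$ phases and the final discard contribute at most $4n^2R$. Summing over $l$ gives the claim.

*Total mass.* By induction, a token's mass is at most its number of members, since $\theta\le1$. Hence $\sum_ip_iw_i\le U$.

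*Charge.* Define the price of a path as the sum of $y_i+y_j$ over its links. A move in phase $k$ has delay at most $2nr$ and price at most $2nr/k$. Any two cores intersect, so a final move has length at most $4nr$. Summing over the phases and the $n+1$ sets, the paths have expected total price $O(n^4r)$. Every contributing client is joined to the leader with delay $O(n^2r)$. The minimum-delay tree inherits both bounds. ∎

## Appendix B: Proof of Theorem 1

Honest clients pass the auditor's tests. A cheater that fails a test ends the run. We may therefore modify any strategy so that, in place of its first violation, all cheaters follow the algorithm with smooth losses fitting their earlier reports. This can only lengthen the run.

Assume from now on that no test fails. For the analysis, let every stage run to its end even if a certificate appears.

### 1) A stage with $\Lambda\ge\Phi_1(B)$ succeeds with probability at least $9/10$

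In such a stage, $B\in\mathcal H$. For one epoch, let $\phi_t=\min\{\|g_t\|,\varepsilon\}$ and $\bar\phi=m^{-1}\sum_{t<m}\phi_t$. Define its deficit
$$D=\Big(\frac{\hat f(x_m)-\hat f(x_0)}{m\eta}+\bar\phi-\frac{L\eta}2\Big)_++\Big(\min\{\|\hat g(x_{t^*})\|,\varepsilon\}-\phi_{t^*}\Big)_+.$$
The deficit is fixed before the review coin is drawn. So is $X(B)$, whose definition uses only gradients of honest losses, whether or not they have been reported.

Suppose the epoch is reviewed. All reports at its iterates then exist and fit smooth functions, so $\|\delta_{i,t}\|\le2^{j(t)}L\eta$. Since $\mu\{B':i\notin B'\}=1-s_i$, Jensen's inequality gives
$$\Big\|\sum_ip_i(w_i-1)\delta_{i,t}\Big\|\le\mathbb E_{B'\sim\mu}\,\xi_t(B').$$
By induction along $t,t^-,\dots,0$, we obtain $\|g_t-\hat g(x_t)\|\le\mathbb E_\mu e_t(B')$. Smoothness also gives
$$\hat f(x_{t+1})-\hat f(x_t)\le-\eta\|g_t\|+\eta\|g_t-\hat g(x_t)\|+L\eta^2/2.$$
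These two inequalities show that, in a reviewed epoch,
$$D\le\mathbb E_{B'\sim\mu}X(B').\tag{4}$$

Each $e_t$ is a sum of at most $J$ terms. We have $\sum_ip_i|w_i-1|\le U+1$, and $1/(1-s_i)\le2$ outside $S$. Hence $\xi_t(B')\le(U+1)mL\eta$ and $0\le X(B')\le\bar X$.

For the true coalition, the vectors in $\xi_t(B)$ are fixed before the poll's coins are drawn. Lemma 2 gives
$$\mathbb E\,\xi_t(B)\le2^{j(t)}L\eta\,(4n^3+4n)R_{j(t)}\le L\eta.$$
Since $t^*$ is drawn independently, $\mathbb EX(B)\le2JL\eta$.

Let $I$ indicate a review, and let the sums below range over the $K$ epochs. By (4), the final total weight is at most $2^U\exp(-\sum ID/(2\bar X))$. The final weight of $B$ is at least $\exp(-\sum IX(B)/\bar X)$. Therefore
$$\sum ID\le2\sum IX(B)+2\bar XU.$$
Each $I$ is independent of its epoch's $D$ and $X(B)$. Taking expectations and dividing by $q$ yields
$$\mathbb E\sum D\le4JL\eta K+2\bar XU/q=8JL\eta K=K\varepsilon/25.$$

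Suppose the stage yields no certificate. Then $\|\hat g(x_{t^*})\|>\varepsilon$ in every epoch, and $\hat f$ falls by at most $\Delta$ in total. It follows that
$$\sum D+\Big|\sum(\bar\phi-\phi_{t^*})\Big|\ge K\varepsilon-\frac{\Delta}{m\eta}-\frac{KL\eta}2\ge\frac{K\varepsilon}2.$$
The second sum is a martingale with increments bounded by $\varepsilon$. Its expected absolute value is at most $\varepsilon\sqrt K\le K\varepsilon/100$. By Markov's inequality, the stage fails with probability at most $2(1/25+1/100)=1/10$.

### 2) Latency

The leader's state consists of the pairs $(x_s,g_s)$ for $s=t,t^-,\dots,0$, so it fits in $J+1$ messages. Each leader also keeps the iterate of its own step. In step 3, the holder of $x_{t^*}$ sends it to the current leader along a $\operatorname{dist}_y$-shortest path. This has charge at most $2n\Lambda/R_J$, because $\mathcal C(R_J,y)=\mathcal U$.

A poll and its transfers add at most $2U+2J+4$ to any load. Thus each $Z_i$ grows by at most one between price updates. This has two consequences.

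First, the new prices are at most $e$ times the old ones. The old and new cores intersect, so a handover has length at most $2(e+1)n\Lambda/R_0$. Its charge is $O(Jn^4\Lambda)$.

Second, since $e^z\le1+2z$ on $[0,1]$, a poll and its transfers increase $\ln\sum_ie^{Z_i}$ by at most $(2/W)\sum_iy_i\ell_i'$. Excluding reviews, the latency of a stage is therefore at most $W\ln U$ plus twice its total charge.

An epoch has $m/2^{j+1}$ polls of accuracy $R_j$ for each $j<J$, and two exact polls. By Lemma 2, its expected charge is $O(Jn^7m\Lambda)$. Moreover,
$$mK=O\big(JL\Delta/\varepsilon^2+U^2m^2\big).$$
A stage has $U(U+1)m$ reviews in expectation. Each consists of $O(Um)$ broadcasts, each of latency at most $UT_0$.

By (2), the first stage with $\Lambda\ge\Phi_1(B)$ is among the first $n$ stages, and it has $\Lambda\le2\Psi(B)\le8UT_0$. Recall that $U\le1/p_{\min}$ and $m\le2/p_{\min}$. The expected latency through the end of that stage is thus
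$$O\big(J^2n^7\Psi(B)L\Delta/\varepsilon^2+p_{\min}^{-7}T_0\big).$$
The latency exceeds ten times its expectation with probability at most $1/10$. Combining this with part 1 proves the theorem. ∎

## Appendix C: Proof of Theorem 2

Fix $k$, groups $A_a$ and $y$ as in Definition 1. Let $\theta=\min_ap(A_a)$, and let $h$ be the least distance between two groups. We prove the bound $ck^\alpha\theta hL\Delta/\varepsilon^2$ in two cases:

- the *honest case*, with $\alpha=1/2$ and arbitrary groups;
- the *cheating case*, with $\alpha=1$, groups inside $B$, and $k\ge k_0$ for a large universal constant $k_0\ge12$.

When $k<k_0$, the honest case already gives the cheating bound up to a constant. The two cases therefore prove the theorem.

### 1) A chain of hidden directions

Write $x=(x_1,\dots,x_N)$ with blocks $x_j\in\mathbb R^{d'}$, and let $\rho(z)=z/\sqrt{1+\|z\|^2}$. For a vector $u$ in block $j$, put $[u]=\langle u,\rho(x_j)\rangle$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$. We use a formal symbol $u_0$ with $\psi([u_0])=1$.

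*Lemma 3:* Let $u_j$ be a unit vector in block $j$, let $\gamma\ge1$, and define
$$H(x)=\frac{\|x\|^2}{1024}-\sum_{j=1}^N\psi([u_{j-1}])\big(\gamma+[u_j]\big).$$
If $[u_N]<7/8$, then $\|\nabla_jH(x)\|\ge2^{-12}$ for some block $j$.

*Proof.* Take the least $j$ with $s=[u_j]<7/8$. Put $\omega=\sqrt{1+\|x_j\|^2}$ and $\rho=\rho(x_j)$. Then
$$\nabla_jH=\frac{\omega\rho}{512}-\frac b\omega(u_j-s\rho),\qquad b=1+\psi'(s)\big(\gamma+[u_{j+1}]\big)\ge1,$$
where $b=1$ if $j=N$.

If $\omega\le4$, then $1-s^2\ge\omega^{-2}$, and so $-\langle\nabla_jH,u_j\rangle\ge1/64-1/128$. If $\omega>4$, then
$$\langle\nabla_jH,\rho-u_j\rangle=\frac\omega{512}(1-\omega^{-2}-s)+\frac b\omega(1-s^2-s\omega^{-2})\ge2^{-11},$$
because the first bracket is at least $1/16$ and the second is nonnegative. Finally, $\|\rho-u_j\|\le2$. ∎

Each group will receive a function
$$b_a(x)=\sum_{(u,v)}\psi([u])\big(\gamma_0+[v]\big).$$
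The sum runs over the group's *arrows* $(u,v)$. The *gate* $u$ and the *target* $v$ are unit vectors in consecutive blocks, or $u=u_0$ and $v$ lies in block 1. Each gate has one arrow, and gates in the same block are orthonormal. Hence at most one gate per block has $[u]\ge3/4$.

The first two derivatives of $\rho$ and $\psi$ are bounded, and we will have $0<\gamma_0\le1$. The Hessian of $b_a$ is then block tridiagonal with bounded blocks. So $b_a$ is $C_0$-smooth for a universal $C_0\ge1$.

Put $\nu=\sqrt k$ in the honest case and $\nu=\lceil k/4\rceil$ in the cheating case. Define
$$\kappa=\frac{L\theta\nu}{2C_0},\qquad\sigma=\frac{2^{14}\varepsilon}\kappa,\qquad N=\Big\lfloor\frac{\kappa\Delta}{2^{32}\varepsilon^2}\Big\rfloor,$$
$$F_i(\sigma x)=\kappa\sigma^2\Big(\frac{\|x\|^2}{1024}-\frac{b_a(x)}{\nu\,p(A_a)}\Big)\qquad(i\in A_a).\tag{5}$$
Clients outside the groups receive only the quadratic term. All these losses are $L$-smooth, since $\theta\nu\le1$. The assumption on $\varepsilon$ gives $N\ge2$. We describe query points in the scaled coordinate $x$.

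In both cases we will check two properties:

- $|\nu^{-1}\sum_ab_a|\le8N$ everywhere;
- $F(\sigma x)/(\kappa\sigma^2)$ differs from some $H$ by a function whose gradient has norm at most $2^{-13}$ in each block.

The first gives $F(0)-\inf F\le16N\kappa\sigma^2\le\Delta$. The second gives $\|\nabla F\|\ge2\varepsilon$ wherever $[u_N]<7/8$. Thus, if all reports agree with (5), every certificate has $[u_N]\ge7/8$.

Fix $T=(N-1)h/9\ge ck^\alpha\theta hL\Delta/\varepsilon^2$, and truncate each run before its latency would exceed $T$.

### 2) Knowledge and its cost

In each block, independently draw a uniformly random orthonormal *pool* of $2^N+kN$ vectors. Each client *knows* a set of pool vectors, and everyone knows $u_0$. A message passes on everything its sender knows. Local rules, given below, are applied at the start of each slot. They ensure that a client that knows one of its gates also knows the target.

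In the *ideal run*, a client's oracle omits the arrows whose gates the client does not know. Its answers then depend only on known vectors.

*Lemma 4:* With probability $1-o(1)$ as $d'\to\infty$, every call in the ideal run satisfies $|[v]|\le1/(25\sqrt k)$ for each pool vector $v$ unknown to the caller.

*Proof.* The *pattern* of a run lists the senders, receivers and times of its messages, and the posted bits. The number of patterns of truncated runs is bounded independently of $d'$. Under the rules below, the pattern determines which pool vectors each client knows.

Fix a pattern and force the run to follow it, sending empty messages where necessary. By induction, each query is a function of the coins and the vectors known to the caller. Given these, an unknown pool vector is uniform on the unit sphere of a subspace of dimension at least $d'-2^N-kN$. By Chebyshev's inequality, it violates the bound with probability at most $625k/(d'-2^N-kN)$.

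Take a union bound over patterns, calls and pool vectors. The ideal run agrees with the forced run of its own pattern. ∎

A *chain* is a sequence of messages in which each message after the first is sent by the receiver of the previous one, after its arrival. Call a time window *costly* if at least $k/3$ groups each have a chain, inside the window, from the group to the outside of its open $h/2$-neighborhood. We also call it costly if this holds with all chains in the opposite direction.

*Lemma 5:* A truncated run has fewer than $N-1$ costly windows with disjoint interiors.

*Proof.* Cut each outgoing chain at its first exit from the neighborhood. For incoming chains, keep the part from the last entry. The neighborhoods are disjoint, so these pieces share no message.

Each piece has length at least $h/2$, and its delay is at most the window's duration. Summing over the pieces and dividing by their number gives
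$$\text{duration}+\frac3k\sum_{\text{messages }i\to j\text{ in the window}}(y_i+y_j)\ge\frac h2.$$
Over all windows, the left sides sum to at most $T+(3/k)\sum_iy_i\beta_iT\le4T<(N-1)h/2$. ∎

### 3) The honest case

Take pool vectors $v_{1j},\dots,v_{kj}$ in block $j$, and let $u_j=k^{-1/2}\sum_av_{aj}$. Group $a$ has the arrows $(u_{j-1},v_{aj})$, and $\gamma_0=k^{-1/2}$. The scaled objective is exactly $H$ with $\gamma=1$, so both required properties hold.

There are two local rules. A member of $A_a$ that knows $u_{j-1}$ learns $v_{aj}$. A client that knows more than $k/2$ of the vectors $v_{aj}$ in block $j$ learns all of them, and we then say it knows $u_j$.

On the event of Lemma 4, every unknown gate satisfies $[u_j]\le1/\sqrt2+1/25<3/4$. The omitted terms then vanish near the query, so the real run equals the ideal run.

Let $t_j$ be the first slot in which some client knows $u_j$, with $t_0=0$. Such a client has collected vectors that originated in more than $k/2$ groups, none before $t_{j-1}$. It lies in at most one group's neighborhood. Since $\lfloor k/2\rfloor\ge k/3$, the window $[t_{j-1},t_j]$ is costly.

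By Lemma 5, nobody learns $u_N$. So a certificate appears with probability $o(1)$. Everyone behaves honestly, so by C1 an accusation has probability at most $1/(10U)$. Taking $d'$ large and averaging over the pools gives fixed losses for which the claim holds.

### 4) The cheating case

**The attack.** Let $\gamma_0=1$. We use distinct pool vectors: a *key* $u_j$ in each block $j$, and *decoys* $z_{a,j,l}$ in block $l$ for $j\le l\le N$.

Group $a$ *arrives at level $j$* when one of its members first knows $u_{j-1}$. Within a slot, process the levels in increasing order and break ties by group index. The first $k-\nu$ groups to arrive are *early* at level $j$. The other $\nu$ groups are *late*.

- A late group gets the arrow $(u_{j-1},u_j)$.
- An early group gets the arrow $(u_{j-1},z_{a,j,j})$ and the arrows $(z_{a,j,l},z_{a,j,l+1})$ for $j\le l<N$.

The local rule is that a member knowing one of its group's gates learns the target. The group members follow the protocol and report the ideal oracle's answers. Other members of $B$ behave honestly. After the run, complete any undecided levels arbitrarily, with exactly $\nu$ late groups at each, to define the functions $b_a$.

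**No certificate appears.** Since $|b_a|\le2N$, we have $|\nu^{-1}\sum_ab_a|\le8N$. The scaled objective is $H$ with $\gamma=k/\nu$, plus terms involving decoys.

At each level, the early targets sum to a vector of norm at most $\sqrt k$. At most one decoy gate per block is active. All decoy terms carry the factor $1/\nu$, so their gradient in each block is $O(k^{-1/2})$. This is at most $2^{-13}$ for $k\ge k_0$. On the event of Lemma 4, all reports agree with (5).

Let $t_j$ again be the first slot in which someone knows $u_j$. By slot $t_{j+1}$, the $k-\nu$ groups that are early at level $j+1$ know $u_j$. At least $k-2\nu\ge k/3$ of them were early at level $j$. The key $u_j$ originates only in groups that are late at level $j$, so each of these groups received it through a chain from another group.

Hence $[t_j,t_{j+1}]$ is costly for $1\le j<N$. By Lemma 5, nobody learns $u_N$, and a certificate appears with probability $o(1)$.

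**No member can safely be accused.** Fix $i\in A_a$. We construct a second experiment in which $i$ is honest and the log has almost the same law.

In block $j$, label $2^j$ pool vectors as $e_\zeta$, with $\zeta\in\{0,1\}^j$, and let $e_\emptyset=u_0$. Give client $i$ the loss (5) with the arrows
$$(e_\zeta,e_{\zeta1})\qquad\text{for all binary words }\zeta\text{ of length less than }N.$$
This loss is $L$-smooth and is fixed before the run.

The other group members know this loss and carry out the attack, choosing keys and decoys as follows. Put $\zeta_j=1$ if group $a$ is late at level $j$, and $\zeta_j=0$ if it is early. Set
$$u_j=e_{\zeta_1\cdots\zeta_j},\qquad z_{a,j,l}=e_{\zeta_1\cdots\zeta_{j-1}1^{\,l-j+1}}\quad\text{when }\zeta_j=0.$$
The decoys of other groups use the unlabeled pool vectors. All assigned vectors are distinct.

Each assignment can be made when the vector first becomes known. Indeed, $u_j$ first becomes known only after all early places at level $j$ are filled, and by then $\zeta_1,\dots,\zeta_j$ are decided. The decoys $z_{a,j,l}$ first become known when group $a$ arrives early at level $j$.

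Under this assignment, the arrows of client $i$ with known gates are exactly those that the attack prescribes. By Lemma 4, with probability $1-o(1)$ all its other gates stay closed. Its true oracle then agrees with its ideal oracle.

It remains to compare the ideal runs of the two experiments. In each, a newly known vector is an unused pool vector whose index is determined by the past. Conditional on the past, it is uniform on the unit sphere orthogonal to the used vectors of its block, whichever index is chosen. The two ideal runs therefore have the same law.

Client $i$ is honest in the second experiment. Apply C1 for each realization of the pools and average. It follows that the original attack leads to an accusation of $i$ with probability at most $1/(10U)+o(1)$.

For clients outside the groups, C1 applies directly. Summing over all clients, an accusation has probability at most $1/10+o(1)$. For large $d'$, with probability at least $4/5$, the run therefore has neither a certificate nor an accusation within latency $T$. ∎
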